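# Optimality of Equidistant Nodes on the Wiener Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recovery of a Brownian path from $n$ adaptively chosen function values. For a Wiener process with values in any separable Banach space, and for all $0<p<\infty$ and $1\le q\le\infty$, every method with minimal $p$-average $L_q$-error uses equidistant nodes $x/n,2x/n,\dots,x$ almost surely. The real-valued case settles a conjecture of Ritter from 1990. The proof rests on an inequality for heat kernels: for an even convex potential $V\ge0$ on $\mathbb R^d$, the kernel at the origin, multiplied by $t^{d/2}$, is log-concave in the time $t$. For real-valued Wiener and Ornstein–Uhlenbeck processes we prove more. Under a suitable coupling, equalizing the gaps between the nodes almost surely does not increase the error in any rearrangement invariant norm. For these processes equidistant nodes are therefore optimal for every such norm and every nondecreasing left-continuous loss. Only the last node $x$ depends on the criterion.

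## 1. INTRODUCTION

Let $B$ be a separable real Banach space with norm $|\cdot|$, and let $\gamma\ne\delta_0$ be a centered Gaussian measure on $B$. The associated Wiener process $W$ starts at $0$, has continuous paths and independent increments, and $(W(t)-W(s))/(t-s)^{1/2}$ has distribution $\gamma$. We write $w$ for its distribution on

$$C=\{f:[0,1]\to B\mid f\text{ continuous},\ f(0)=0\}.$$

The *real case* is $B=\mathbb R$ with the standard normal distribution. Other examples are Brownian motion in $\mathbb R^d$ with any norm and any nonzero covariance, and the Brownian sheet, for which one function value is the restriction to a line.

We want to recover $f\in C$ from $n$ of its values. An *adaptive information operator* $N\in\mathcal N_n^{\rm ad}$ has the form

$$N(f)=(y_1,\dots,y_n),\qquad y_k=f(x_k(y_1,\dots,y_{k-1})),$$

where the measurable mappings $x_k:B^{k-1}\to(0,1]$ always produce distinct nodes. It is *nonadaptive* if these mappings are constant. An *algorithm* $\phi$ assigns to $y\in B^n$ a function $\phi(y):[0,1]\to B$, with $\phi(y)(t)$ jointly measurable.

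Let $\|\cdot\|_q$ be the norm of $L_q([0,1],B)$. For $0<p<\infty$ and $1\le q\le\infty$ the *$p$-average radius* of $N$ is

$$r_p(N,L_q)=\inf_\phi\Big(\int_C\|f-\phi(N(f))\|_q^p\,w(df)\Big)^{1/p}.$$

An operator that minimizes the radius in $\mathcal N_n^{\rm ad}$ is called *$p$-optimal*.

We also use more general criteria. A *loss* is a nondecreasing left-continuous function $\ell:[0,\infty]\to[0,\infty]$. Given a norm and a loss, the *risk* of a method $(\phi,N)$ is

$$\int_C\ell\big(\|f-\phi(N(f))\|\big)\,w(df).$$

The loss $\ell(z)=z^p$ leads to the average case setting, and $\ell=1_{(u,\infty]}$ leads to the probabilistic setting. In the real case we admit every *rearrangement invariant norm*, that is, every Banach function norm on $[0,1]$ in the sense of Bennett and Sharpley (1988) that depends only on the distribution of $|f|$. The $L_q$, Orlicz, and Lorentz norms are of this kind.

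In the real case, $p=q=2$ was treated by Suldin (1960) and Lee (1986), and Speckman (1979) obtained asymptotic results for $p=q<\infty$. Lee and Wasilkowski (1986) showed that the conditional mean is an optimal algorithm and that adaption does not reduce the minimal radius. Ritter (1990) proved that optimal nodes are equidistant if $q=\infty$ and $p\ge1$, and if $q<\infty$ and $p\ge\max(2q/(2+q),1)$. His proofs use the product formula for a theta function in the first case and convexity in the second. He conjectured the same conclusion for all $p\ge1$ and all $q$. The range left open contains the mean error $p=1$ for every finite $q>2$, and we know of no later work on it. Santin (2022) showed that equal spacing minimizes the largest conditional variance for Brownian bridge kernels. Ritter (2000) surveys the field.

## 2. STATEMENT OF THE RESULTS

Nodes $0=t_0<t_1<\dots<t_n\le1$ are described by their *gaps* $h_k=t_k-t_{k-1}$. They are *equidistant* if $h_1=\dots=h_n$. We put

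$$N_{n,x}(f)=\big(f(x/n),f(2x/n),\dots,f(x)\big),\qquad N_n^*=N_{n,1}.$$

The *spline algorithm* interpolates the data linearly between the nodes and is constant on $[t_n,1]$. Let $Z_h$ be the difference between $W$ and this interpolant for fixed nodes with gap vector $h$. We write $h\prec h'$ if $h$ is a convex combination of permutations of $h'$. Among the vectors with a given sum, the constant one is the smallest in this order.

Our first result contains Ritter's conjecture (Theorem 2).

*Let $B$ be arbitrary, $0<p<\infty$, and $1\le q\le\infty$. Then $N_{n,x}$ is $p$-optimal for some $x\in(0,1]$, and every $p$-optimal operator in $\mathcal N_n^{\rm ad}$ uses equidistant nodes almost surely.*

No formula for the distribution of the error is available in this generality. Its place is taken by the following property of the Brownian bridge $b_t(s)=W(s)-(s/t)W(t)$, $0\le s\le t$ (Theorem 1).

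*Let $V:B\to[0,\infty]$ be even, convex, and lower semicontinuous. Then*

$$t\mapsto E\exp\Big(-\int_0^tV(b_t(s))\,ds\Big)$$

*is log-concave. In particular, the probability that $b_t$ stays in a closed symmetric convex set is log-concave in $t$.*

For an interval in $\mathbb R$ this is the concavity that Ritter (1990, Lemma 1) derived from the theta function. For a general symmetric convex set, the (B) theorem of Cordero-Erausquin, Fradelizi, and Maurey (2004) gives log-concavity in $\ln t$. Log-concavity in $t$ is stronger, since the probability is nonincreasing. It is also not a property of all Gaussian measures: it fails for $t\mapsto P(t^{1/2}|\xi|\le1)$ with $\xi$ standard normal.

In the real case we can compare the errors path by path (Theorem 3).

*Let $B=\mathbb R$ and $h\prec h'$. Then $Z_h$ and $Z_{h'}$ can be defined on one probability space so that, almost surely, $\|Z_h\|\le\|Z_{h'}\|$ for all rearrangement invariant norms. For each such norm and each loss, the spline algorithm with some $N_{n,x}$ has minimal risk among all adaptive methods with $n$ evaluations.*

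The best $x$ depends on the criterion already for $p=q$ (Ritter, 1990, Theorem 1). This dependence disappears once the node $1$ is used.

*Let $B=\mathbb R$. Among the adaptive methods with $n$ evaluations that use the node $1$, linear interpolation at the nodes $k/n$ has the stochastically smallest error in every rearrangement invariant norm. The error of an arbitrary adaptive method with $n$ evaluations is stochastically at least that of linear interpolation at the $n+1$ nodes $k/(n+1)$.*

The last two statements also hold for the real Ornstein–Uhlenbeck process started at $0$, with the conditional mean in place of linear interpolation (Theorem 4).

The closest stochastic comparison known to us is the theorem of Yu (2011) on weighted sums of Rayleigh variables. It can be read as a comparison of the total local time at zero of independent Brownian bridges.

For general $B$ we obtain stochastic order only for $q=\infty$. We make no claim about global optimization, where equidistant nodes need not be optimal (Ritter, 1990, Sect. 6).

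## 3. THE CONDITIONAL ERROR

The process $Z_h$ consists of Brownian bridges of durations $h_1,\dots,h_n$, followed by a Wiener process of duration $1-\sum_kh_k$. These $n+1$ pieces are independent. A bridge of duration $t$ can be realized as

$$b_t(s)=t^{1/2}b_1(s/t).\tag{1}$$

For $N\in\mathcal N_n^{\rm ad}$ let $h(y)$ be the gap vector of the nodes that belong to the data $y$, and let $m(y)$ be the output of the spline algorithm. Given $N(f)=y$, the function $f-m(y)$ has the distribution of $Z_{h(y)}$ (see Ritter (1990, Proposition 1)). The usual induction applies to every $B$. Indeed, conditioning one of the independent pieces on its value at a further node and subtracting the conditional mean leaves independent pieces of the same types, as a computation of covariances shows.

Fix one of the norms from Section 1 and a loss, and put

$$\rho(h)=E\,\ell(\|Z_h\|).$$

The following reduction uses the standard argument of Anderson (1955); compare Lee and Wasilkowski (1986).

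**Proposition 1.** *The risk of $(\phi,N)$ is at least $\int\rho(h(y))\,Nw(dy)$, with equality for the spline algorithm. Suppose in addition that $h\prec h'$ implies $\rho(h)\le\rho(h')$, for any number of nodes. Then the following hold.*

1. *For some $x\in(0,1]$, the spline algorithm with $N_{n,x}$ has minimal risk among all methods with $N\in\mathcal N_n^{\rm ad}$.*
2. *The spline algorithm with $N_n^*$ has minimal risk among those of these methods that use the node $1$ almost surely.*
3. *No method with $N\in\mathcal N_n^{\rm ad}$ has smaller risk than the spline algorithm with $N_{n+1}^*$.*

*Proof.* Fix $y$ and $u\ge0$, and let $\mu$ be the distribution of $Z_{h(y)}$. The set

$$K=\{z\in C\mid \|z+m(y)-\phi(y)\|\le u\}$$

is closed and convex, and $(K-K)/2\subset\{\|z\|\le u\}$. The measure $\mu$ is symmetric and log-concave (Borell, 1974). Hence

$$\mu\{\|z\|\le u\}\ge\mu(K)^{1/2}\mu(-K)^{1/2}=\mu(K).$$

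So the conditional error of $\phi$ is stochastically at least $\|Z_{h(y)}\|$. This proves the first assertion.

Under the additional hypothesis we have $\rho(h(y))\ge\bar\rho(x(y))$, where $x(y)$ is the largest node and $\bar\rho(x)=\rho(x/n,\dots,x/n)$. For each $f$, the interpolant at the nodes $kx/n$ depends continuously on $x\in[0,1]$ in the uniform norm, if we take it to be zero for $x=0$. By Fatou's lemma $\bar\rho$ is lower semicontinuous on $[0,1]$. Moreover $\bar\rho(0)\ge\bar\rho(1)$, by the first assertion applied to $N_n^*$ and $\phi=0$. Thus $\bar\rho$ attains its minimum in $(0,1]$, which gives statement 1.

Statement 2 is the case $x(y)=1$. For statement 3, append the node $1$ to $N$ if it has not been used, and append half the smallest node otherwise. Then apply statement 2 with $n+1$ nodes. ∎

A *transfer* replaces two entries $s<t$ of a vector by $s+\delta$ and $t-\delta$, where $0<\delta\le(t-s)/2$. If $h\prec h'$, then $h$ arises from $h'$ by finitely many transfers and permutations (Marshall and Olkin, 1979, Chap. 2). Permuting the bridges changes none of our norms. It therefore suffices to study a single transfer.

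## 4. LOG-CONCAVITY IN TIME

We need the Poincaré inequality for even functions of Cordero-Erausquin et al. (2004), and we recall their argument.

**Lemma 1.** *Let $\nu(dx)=e^{-\Phi(x)}dx$ be a probability measure on $\mathbb R^d$, where $\Phi$ is smooth and even and $\nabla^2\Phi\ge\kappa I$ with $\kappa>0$. Then every smooth even $G\in L_2(\nu)$ satisfies*

$$2\kappa\operatorname{Var}_\nu G\le\int|\nabla G|^2\,d\nu.$$

*Proof.* The ordinary Poincaré inequality

$$\kappa\operatorname{Var}_\nu u\le\int|\nabla u|^2\,d\nu\tag{2}$$

holds without any symmetry of $u$ (Brascamp and Lieb, 1976). Put $Lu=\Delta u-\nabla\Phi\cdot\nabla u$, and let $u\in C_c^\infty$ be even. The partial derivatives of $u$ are odd and so have mean zero. Integration by parts and (2) give

$$\int(Lu)^2d\nu=\int\Big(\sum_i|\nabla\partial_iu|^2+\nabla^2\Phi\,\nabla u\cdot\nabla u\Big)d\nu\ge2\kappa\int|\nabla u|^2d\nu.$$

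Consequently

$$\Big|\int G\,Lu\,d\nu\Big|=\Big|\int\nabla G\cdot\nabla u\,d\nu\Big|\le(2\kappa)^{-1/2}\|\nabla G\|_{L_2(\nu)}\|Lu\|_{L_2(\nu)}.$$

The space $L(C_c^\infty)$ is dense among the functions of mean zero in $L_2(\nu)$ (Cordero-Erausquin et al., 2004). After symmetrization we may let $Lu$ tend to $G-\int G\,d\nu$ with $u$ even. ∎

**Theorem 1.** *Let $V:B\to[0,\infty]$ be even, convex, and lower semicontinuous. Then*

$$\Lambda(t)=E\exp\Big(-\int_0^tV(b_t(s))\,ds\Big)$$

*is log-concave on $(0,\infty)$.*

We shall write a second logarithmic derivative as a covariance between the two ends of a path. We then apply Lemma 1 at each intermediate time, in the familiar way in which a Poincaré inequality yields decay of variance along a diffusion. The factor $2$ in the lemma is exactly what is needed.

*Proof. Step 1: Reduction.* Log-concavity is preserved under pointwise limits. Since $B$ is separable, $V$ is the supremum of countably many continuous affine functions. Being even and nonnegative, it is the increasing limit of functions

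$$V_d(x)=\max\big(0,\ |\xi_1(x)|-c_1,\ \dots,\ |\xi_d(x)|-c_d\big),\qquad \xi_i\in B^*.$$

The process $(\xi_1(W),\dots,\xi_d(W))$ is distributed as a linear image of standard Brownian motion in $\mathbb R^d$. We may therefore assume that $W$ is standard Brownian motion in Euclidean $\mathbb R^d$, and that $V\ge0$ is even, convex, and Lipschitz with some constant $c$. Convolution with even mollifiers approximates $V$ uniformly and keeps these properties. So we may also assume that $V$ is smooth.

*Step 2: A covariance formula.* Let $k_\varepsilon$ be the centered normal density with covariance $\varepsilon I$. Consider the nonnegative self-adjoint operator $A=-\frac12\Delta+V$ on $L_2(\mathbb R^d)$, and put

$$\psi_\tau=e^{-\tau A}k_\varepsilon,\qquad z_\varepsilon(t)=\langle k_\varepsilon,e^{-tA}k_\varepsilon\rangle.$$

The Feynman–Kac formula gives

$$\psi_\tau(x)=k_{\tau+\varepsilon}(x)\,E\exp\Big(-\int_\varepsilon^{\tau+\varepsilon}V\Big(b_{\tau+\varepsilon}(s)+\frac{sx}{\tau+\varepsilon}\Big)ds\Big),\tag{3}$$

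$$z_\varepsilon(t)=k_{t+2\varepsilon}(0)\,E\exp\Big(-\int_\varepsilon^{t+\varepsilon}V(b_{t+2\varepsilon}(s))\,ds\Big).\tag{4}$$

The function $\psi_\tau$ is positive and even, and it is smooth by parabolic regularity. The expectation in (3) is log-concave in $x$. To see this, replace the integral by Riemann sums and use that marginals of log-concave functions are log-concave (Prékopa, 1973). Therefore

$$-\nabla^2\ln\psi_\tau\ge(\tau+\varepsilon)^{-1}I.\tag{5}$$

Fix $t>0$. Let $(X_\tau)_{0\le\tau\le t}$ be Brownian motion with initial density $k_\varepsilon$, and let $Q$ be the equivalent probability measure with density

$$z_\varepsilon(t)^{-1}\exp\Big(-\int_0^tV(X_s)\,ds\Big)k_\varepsilon(X_t).$$

Under $Q$ the variable $X_\tau$ has the density $\psi_\tau\psi_{t-\tau}/z_\varepsilon(t)$. By (5), Lemma 1 applies to its distribution with

$$\kappa(\tau)=\frac1{\tau+\varepsilon}+\frac1{t-\tau+\varepsilon}.$$

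The function $k_\varepsilon$ lies in the domain of $A$, and $-Ak_\varepsilon=g\,k_\varepsilon$ with the even function

$$g(x)=\frac{|x|^2}{2\varepsilon^2}-\frac d{2\varepsilon}-V(x).$$

By the spectral theorem,

$$z_\varepsilon'(t)=\langle gk_\varepsilon,e^{-tA}k_\varepsilon\rangle,\qquad z_\varepsilon''(t)=\langle gk_\varepsilon,e^{-tA}(gk_\varepsilon)\rangle.$$

Since $X_0$ and $X_t$ have the same distribution under $Q$, we obtain

$$(\ln z_\varepsilon)''(t)=\operatorname{Cov}_Q\big(g(X_0),g(X_t)\big).\tag{6}$$

*Step 3: Decay of the covariance.* Put $\sigma^2=\operatorname{Var}_Qg(X_0)=\operatorname{Var}_Qg(X_t)$, which is finite. For $\tau<t$ define

$$G(\tau,\cdot)=e^{-(t-\tau)A}(gk_\varepsilon)\big/\psi_{t-\tau}.$$

This function is smooth in $(\tau,x)$ and even in $x$. By the Markov property,

$$G(\tau,X_\tau)=E_Q\big(g(X_t)\mid X_s,\ s\le\tau\big).$$

Thus $G(\tau,X_\tau)$ is a continuous square integrable $Q$-martingale on $[0,t)$. Its quadratic variation is $\int_0^\tau|\nabla G(s,X_s)|^2ds$. This follows from Itô's formula under the original measure, because an equivalent change of measure preserves quadratic variation.

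The variance $v(\tau)=\operatorname{Var}_QG(\tau,X_\tau)$ is hence absolutely continuous, and $v\le\sigma^2$. By Lemma 1,

$$v'(\tau)=E_Q|\nabla G(\tau,X_\tau)|^2\ge2\kappa(\tau)v(\tau)$$

for almost all $\tau$. It follows that

$$v(0)\le\sigma^2\exp\Big(-2\int_0^t\kappa(\tau)\,d\tau\Big)=\sigma^2\Big(\frac\varepsilon{t+\varepsilon}\Big)^4.$$

From (6) and the Cauchy–Schwarz inequality we get

$$(\ln z_\varepsilon)''(t)=\operatorname{Cov}_Q\big(g(X_0),G(0,X_0)\big)\le\sigma\,v(0)^{1/2}\le\frac{\sigma^2\varepsilon^2}{t^2}.\tag{7}$$

*Step 4: The limit $\varepsilon\to0$.* We have $\kappa(0)\ge1/\varepsilon$. Applying (2) to the coordinates gives $E_Q|X_0|^2\le d\varepsilon$. Lemma 1 then yields

$$\sigma^2\le\frac\varepsilon2E_Q|\nabla g(X_0)|^2\le\frac\varepsilon2\big(d^{1/2}\varepsilon^{-3/2}+c\big)^2=\frac{d_\varepsilon}{2\varepsilon^2},$$

where $d_\varepsilon=(d^{1/2}+c\,\varepsilon^{3/2})^2$ does not depend on $t$. By (7),

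$$(\ln z_\varepsilon)''(t)\le\frac{d_\varepsilon}{2t^2}\qquad\text{for all }t>0.$$

So $t^{d_\varepsilon/2}z_\varepsilon(t)$ is log-concave. By (1) and (4) it tends to $(2\pi)^{-d/2}\Lambda(t)$ as $\varepsilon\to0$. ∎

Let $k_t^V$ be the heat kernel of $-\frac12\Delta+V$ for an even convex $V:\mathbb R^d\to[0,\infty)$. The theorem says that $t^{d/2}k^V_t(0,0)$ is log-concave in $t$. By exhaustion, the same holds for the Dirichlet heat kernel of an open symmetric convex set. The case $V=0$ shows that the exponent $d/2$ cannot be lowered. Symmetry cannot be dropped either. A real bridge stays below $1$ with probability $1-e^{-2/t}$, which behaves like $2/t$ for large $t$ and is not log-concave.

## 5. $L_q$-APPROXIMATION

**Theorem 2.** *Let $B$ be a separable Banach space, $0<p<\infty$, and $1\le q\le\infty$. If $h\prec h'$ and $h$ is not a permutation of $h'$, then*

$$E\|Z_h\|_q^p<E\|Z_{h'}\|_q^p.\tag{8}$$

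*Some operator $N_{n,x}$ is $p$-optimal, every $p$-optimal operator uses equidistant nodes almost surely, and*

$$r_p(N_{n+1}^*,L_q)\le\min_{N\in\mathcal N_n^{\rm ad}}r_p(N,L_q)\le r_p(N_n^*,L_q).$$

*For $q=\infty$, statements 1–3 of Proposition 1 hold for every loss.*

*Proof.* All moments below are finite by Fernique's theorem. To prove (8) we may assume that $h$ arises from $h'$ by one transfer, applied to the entries $s<t$. For $q<\infty$ put $a=1+q/2$. By (1),

$$\|Z_h\|_q^q\ \text{ is distributed as }\ \sum_{k=1}^nh_k^aY_k+Y.\tag{9}$$

Here the $Y_k$ are copies of $\|b_1\|_q^q$, which is positive almost surely, and $Y$ comes from the last piece. All these variables are independent, and the distribution of $Y$ is not changed by a transfer.

Suppose first that $p\ge q$. We use the convexity argument of Ritter (1990). The $(p/q)$th power of the sum in (9) is strictly convex in $h$. Its expectation is thus a strictly convex symmetric function of the vectors $h$ with a given sum, and (8) follows.

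Now let $p<q\le\infty$. If $q<\infty$, we apply Theorem 1 with $V(x)=|x|^q$. If $q=\infty$, we apply it with $V=0$ on the closed unit ball and $V=\infty$ elsewhere. In the two cases,

$$\Lambda(t)=E\exp(-t^aY_1)\qquad\text{and}\qquad\Lambda(t)=P\big(t\|b_1\|_\infty^2\le1\big).$$

Both functions are positive; for the second, recall that $0$ lies in the support of a centered Gaussian measure on $C$. Both satisfy $\Lambda(t)=1-o(t)$ as $t\to0$ and $\Lambda(t)\to0$ as $t\to\infty$. Hence the concave function $\ln\Lambda$ is not affine on $(0,\infty)$.

Concavity gives, for every $c>0$,

$$\Lambda(c(s+\delta))\,\Lambda(c(t-\delta))\ge\Lambda(cs)\,\Lambda(ct).\tag{10}$$

Equality forces $\ln\Lambda$ to be affine on $[cs,ct]$. These intervals overlap and cover $(0,\infty)$, so equality cannot hold for all $c$. By continuity, (10) is strict on a nonempty open set of values $c$.

Define

$$P_h(c)=\begin{cases}E\exp\big(-c^a\|Z_h\|_q^q\big),&q<\infty,\\[2pt] P\big(c\|Z_h\|_\infty^2\le1\big),&q=\infty.\end{cases}$$

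By independence, $P_h(c)$ is the product of $\prod_k\Lambda(ch_k)$ and a positive factor that comes from the last piece. Thus (10) gives $P_h\ge P_{h'}$, with strict inequality on a nonempty open set. Since $p<q$, a change of variables and Fubini's theorem show that

$$E\|Z_h\|_q^p=C_{p,q}\int_0^\infty\big(1-P_h(c)\big)\,c^{-1-p/2-p/q}\,dc$$

with a constant $0<C_{p,q}<\infty$. This proves (8).

Proposition 1 with $\ell(z)=z^p$ now gives the optimality of some $N_{n,x}$ and the two bounds. It also gives

$$r_p(N,L_q)^p=\int E\|Z_{h(y)}\|_q^p\,Nw(dy).$$

The integrand is at least the minimal value of $r_p(\cdot,L_q)^p$. By (8) it is strictly larger whenever the entries of $h(y)$ are not all equal. So the nodes of a $p$-optimal operator are equidistant for almost all $y$.

For $q=\infty$, the inequality $P_h\ge P_{h'}$ says that $\|Z_h\|_\infty$ is stochastically at most $\|Z_{h'}\|_\infty$. Hence Proposition 1 applies to every loss. ∎

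## 6. REARRANGEMENT INVARIANT NORMS

In this section we consider the real case. The next lemma says that a short bridge tends to be closer to zero than a long one, even under a weight that depends on their combined occupation times. The proof exchanges paths between their meeting points, a device that goes back to Karlin and McGregor (1959).

**Lemma 2.** *Let $b_s$ and $b_t'$ be independent real Brownian bridges of durations $0<s\le t$. Let $\alpha\in[0,s]$ and $\beta\in[0,t]$ satisfy*

$$0\le\beta-\alpha\le t-s.\tag{11}$$

*For continuous functions $V_1,\dots,V_m$ on $[0,\infty)$ let $J\in\mathbb R^m$ have the components*

$$J_j=\int_0^sV_j(|b_s(u)|)\,du+\int_0^tV_j(|b_t'(u)|)\,du.$$

*Then*

$$E\Big[F(J)\big(U(|b_t'(\beta)|)-U(|b_s(\alpha)|)\big)\Big]\ge0$$

*for every bounded continuous $F\ge0$ and every continuous nondecreasing $U$ on $[0,\infty)$ of at most linear growth.*

*Proof.* By truncation we may assume that $U$ is bounded. For a large integer $M$ put

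$$D=2\lfloor M(\beta-\alpha)/2\rfloor,\quad S=2\lfloor Ms/2\rfloor,\quad T=2\lceil Mt/2\rceil,\quad i_0=D+\min(S,\lfloor M\alpha\rfloor).$$

By (11) we have $0\le D\le i_0\le D+S\le T$. Take independent simple random walks on the time intervals $\{D,\dots,D+S\}$ and $\{0,\dots,T\}$, each started at $0$ and conditioned to end at $0$. Let $R$ and $R'$ be their absolute values, and define

$$J_j^M=\frac1M\sum_{i=D}^{D+S}V_j\big(M^{-1/2}R(i)\big)+\frac1M\sum_{i=0}^{T}V_j\big(M^{-1/2}R'(i)\big).$$

Each excursion can carry either sign. The probability of a possible pair $(R,R')$ is therefore proportional to $2^\zeta$, where $\zeta$ is the total number of zeros of $R$ and $R'$.

Call $i\in\{D,\dots,D+S\}$ a meeting time if $R(i)=R'(i)$. Let $\Omega_0$ be the set of pairs that have a meeting time $\le i_0$ and a meeting time $\ge i_0$. On $\Omega_0$, exchange the two paths between their first and last meeting times. The result is a possible pair with the same meeting times, so this map is an involution of $\Omega_0$. It preserves the total number of visits to each level, and hence both $J^M$ and the probability of the pair. It interchanges $R(i_0)$ and $R'(i_0)$. Thus $\Omega_0$ contributes zero to

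$$E\Big[F(J^M)\Big(U\big(M^{-1/2}R'(i_0)\big)-U\big(M^{-1/2}R(i_0)\big)\Big)\Big].\tag{12}$$

Since $D$ is even, $R-R'$ takes even values. Its steps lie in $\{-2,0,2\}$, and it is nonpositive at $D$ and at $D+S$. If $R(i_0)>R'(i_0)$, it must vanish on both sides of $i_0$, and the pair belongs to $\Omega_0$. Outside $\Omega_0$ we therefore have $R(i_0)\le R'(i_0)$. This shows that (12) is nonnegative.

The rescaled conditioned walks converge in distribution to Brownian bridges in the uniform topology (Liggett, 1968). Letting $M\to\infty$ in (12) proves the lemma. ∎

For $f,g\in C$ we write $f\trianglelefteq g$ if

$$\int_0^1(|f(u)|-c)^+du\le\int_0^1(|g(u)|-c)^+du\qquad\text{for all }c\ge0.$$

Let $f^*$ be the decreasing rearrangement of $|f|$. Because

$$\int_0^rf^*(u)\,du=\min_{c\ge0}\Big(rc+\int_0^1(|f(u)|-c)^+du\Big),$$

the relation $f\trianglelefteq g$ implies $\int_0^rf^*\le\int_0^rg^*$ for all $r\in[0,1]$. By the Hardy–Littlewood–Pólya principle, this gives $\|f\|\le\|g\|$ for every rearrangement invariant norm (Bennett and Sharpley, 1988, Chap. 2, Sect. 4).

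**Theorem 3.** *In the real case let $h\prec h'$. Then there is a coupling of $Z_h$ and $Z_{h'}$ such that $Z_h\trianglelefteq Z_{h'}$ almost surely. Consequently, statements 1–3 of Proposition 1 hold for every rearrangement invariant norm and every loss.*

*Proof.* Let $V_1,V_2,\dots$ be an enumeration of the functions

$$x\mapsto\tfrac12\Big(x-c+\big((x-c)^2+\eta^2\big)^{1/2}\Big)$$

with rational $c\ge0$ and $\eta>0$. They are smooth, increasing, and convex, and their derivatives are bounded. Hence

$$U_j(x)=V_j(x)+\tfrac12xV_j'(x)$$

is nondecreasing on $[0,\infty)$ and grows at most linearly. Put $I_j(f)=\int_0^1V_j(|f(u)|)\,du$. Letting $\eta\to0$ shows that $f\trianglelefteq g$ whenever $I_j(f)\le I_j(g)$ for all $j$.

Fix $m$ and write $I=(I_1,\dots,I_m)$. Let $\Psi:\mathbb R^m\to\mathbb R$ be bounded, with bounded, continuous, nonnegative partial derivatives. We claim that

$$E\,\Psi(I(Z_h))\le E\,\Psi(I(Z_{h'})).\tag{13}$$

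It suffices to consider one transfer. We realize the bridges by (1) from fixed independent standard bridges. Then

$$\frac d{dt}\int_0^tV_j(|b_t(u)|)\,du=\frac d{dt}\Big(t\int_0^1V_j\big(t^{1/2}|b_1(r)|\big)dr\Big)=\int_0^1U_j(|b_t(rt)|)\,dr.\tag{14}$$

Carry out the transfer continuously, so that the shorter bridge grows and the longer one shrinks at unit speed. Let $s\le t$ be their current durations, and let $Z$ be the current error process. The right side of (14) is bounded by an integrable random variable, uniformly for $t\le1$. We may thus differentiate under the expectation. The derivative of $E\,\Psi(I(Z))$ along the transfer is

$$\sum_{j=1}^m\int_0^1E\Big[\partial_j\Psi(I(Z))\Big(U_j(|b_s(rs)|)-U_j(|b_t'(rt)|)\Big)\Big]dr.\tag{15}$$

Condition on all other pieces of $Z$. Then $I(Z)$ is the vector $J$ of Lemma 2 plus a constant, and $\alpha=rs$, $\beta=rt$ satisfy (11). By that lemma each term of (15) is nonpositive. This proves (13).

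By mollification, (13) holds for all bounded continuous $\Psi$ that are nondecreasing in each variable. By the theorem of Strassen (1965), this is equivalent to the existence of a coupling of the two random vectors with $I(Z_h)\le I(Z_{h'})$ in each coordinate. Using the conditional distributions of the paths given these vectors, we extend it to a coupling $\pi_m$ on $C\times C$.

The measures $\pi_m$ have fixed marginals, so a subsequence converges weakly to a coupling $\pi$. The set $\{(f,g)\mid I_j(f)\le I_j(g)\}$ is closed, and it has $\pi_m$-measure one for $m\ge j$. It therefore has $\pi$-measure one for every $j$. Thus $f\trianglelefteq g$ holds $\pi$-almost surely.

The coupling gives $\rho(h)\le\rho(h')$ for every rearrangement invariant norm and every loss, and Proposition 1 applies. ∎

The losses $1_{(u,\infty]}$ yield the statements on stochastic order in Section 2.

## 7. THE ORNSTEIN–UHLENBECK PROCESS

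Let $\theta\ne0$ be real. In the real case, replace $w$ by the distribution of

$$t\mapsto\int_0^te^{-\theta(t-s)}\,dW(s).$$

The spline algorithm now means the conditional mean given the data, and $Z_h$ denotes its error for fixed nodes. This process has no scaling property, but a time change can take the place of (1).

**Theorem 4.** *Proposition 1 and Theorem 3 hold for the real Ornstein–Uhlenbeck process started at $0$.*

*Proof.* The process is Gaussian and Markov with time-homogeneous transitions. Hence $Z_h$ consists of independent Ornstein–Uhlenbeck bridges from $0$ to $0$ of durations $h_k$, followed by an independent copy of the process. The proof of Proposition 1 applies without change.

Let $o_t$ be the bridge of duration $t$. By Girsanov's theorem, its distribution has a density proportional to $\exp(-\frac{\theta^2}2\int_0^tf(u)^2du)$ with respect to that of $b_t$. We may therefore take $\theta>0$. Moreover, Lemma 2 holds for these bridges. To see this, add $V_0(x)=x^2$ to the list of functions and multiply $F$ by $\exp(-\theta^2|J_0|/2)$.

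It remains to replace (14). The covariance of $o_t$ is

$$\frac{\sinh(\theta u)\sinh(\theta(t-v))}{\theta\sinh(\theta t)},\qquad 0\le u\le v\le t.$$

Put $D_t(u)=\sinh(\theta u)+\sinh(\theta(t-u))$ and $\chi_t(u)=\sinh(\theta u)/D_t(u)$. Then $\chi_t$ maps $[0,t]$ increasingly onto $[0,1]$, and $\chi_t'=\theta\sinh(\theta t)/D_t^2$. A comparison of covariances shows that we may take

$$o_t(u)=b_1(\chi_t(u))\big/\chi_t'(u)^{1/2}.$$

Write the inverse of $\chi_t$ as $r\mapsto t/2+T_t(r)$. It is determined by

$$\tanh(\theta T_t(r))=(2r-1)\tanh(\theta t/2).$$

Differentiation in $t$ gives

$$\partial_tT_t=\lambda_t(T_t),\qquad\lambda_t(v)=\frac{\sinh(2\theta v)}{2\sinh(\theta t)}.$$

With $T_t'=\partial_rT_t$ we have

$$\int_0^tV_j(|o_t(u)|)\,du=\int_0^1V_j\big(T_t'(r)^{1/2}|b_1(r)|\big)T_t'(r)\,dr.$$

Since $\partial_tT_t'=\lambda_t'(T_t)\,T_t'$, the derivative of this expression in $t$ equals

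$$\int_{-t/2}^{t/2}U_j\big(|o_t(t/2+v)|\big)\lambda_t'(v)\,dv=\int_{-1/2}^{1/2}U_j\big(|o_t(t/2+v_t(z))|\big)\,dz,\tag{16}$$

where $v_t=\lambda_t^{-1}$. From $\sinh(2\theta v_t(z))=2z\sinh(\theta t)$ and $|v_t(z)|\le t/2$ we get

$$|\partial_tv_t(z)|=\frac{|\tanh(2\theta v_t(z))|}{2\tanh(\theta t)}\le\frac12.$$

Thus the derivative of $t\mapsto t/2+v_t(z)$ lies in $[0,1]$. For $s\le t$, the times $\alpha=s/2+v_s(z)$ and $\beta=t/2+v_t(z)$ therefore satisfy (11). The proof of Theorem 3 now applies with (16) in place of (14). ∎
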